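# A SHORT PROOF OF LOCAL SUPERLINEAR CONVERGENCE FOR FACTORIZED QUASI-NEWTON METHODS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This paper deals with the nonlinear least squares problem

$$
\text{Minimize}\quad F(x)=\tfrac12\sum_{j=1}^m f_j(x)^2,\qquad x\in\mathbb R^n,\quad m\ge n, \tag{1.1}
$$

with twice continuously differentiable functions $f_j$. If $J$ is the Jacobian matrix of $f=(f_1,\dots,f_m)^T$, then

$$
\nabla F(x)=J(x)^Tf(x),\qquad \nabla^2F(x)=J(x)^TJ(x)+\sum_{j=1}^m f_j(x)\nabla^2f_j(x). \tag{1.2}
$$

The Gauss-Newton method drops the last sum, and structured quasi-Newton methods estimate it from first derivatives. In their FACNLS algorithm, Takahashi and Yabe [12] approximate the Hessian by $(L+J)^T(L+J)$ and change the correction $L$ by a rank one update of BFGS type or of DFP type.

Their main result [12, Theorems 2–5] concerns unit steps and unsized updates. It assumes Hölder conditions on $J$ and $\nabla^2F$, a positive definite Hessian at the minimum point, and a starting point and matrix close to that point and that Hessian. It asserts that the iteration is well defined, that the matrices and their inverses stay bounded, and that the convergence is q-superlinear and also q-linear with any prescribed rate.

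Our purpose is to prove all of this by one short argument. We work with the difference between the factor $L+J$ and its transposed pseudoinverse. For a quadratic model with unit Hessian, either update simply multiplies this difference by an orthogonal projection on each side. The part that is projected away controls the ratio of two successive errors. Consequently a single inequality yields every assertion of the theorem.

Section 2 recalls the updates and the earlier analyses. The projection property is derived in Section 3, and the convergence theorem is proved in Section 4. There we also show that, for q-superlinear convergence alone, the starting matrix may be any positive definite one, provided that the starting point is close enough to the solution.

In what follows, $\|\cdot\|$ is the 2-norm and $\|\cdot\|_F$ is the Frobenius norm. We abbreviate $f(x_k)$ and $J(x_k)$ to $f_k$ and $J_k$.

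## 2. Factorized Quasi-Newton Methods and Their Earlier Analyses

Given $x_k$ and an $m\times n$ matrix $L_k$, put

$$
N_k=L_k+J_k,\qquad B_k=N_k^TN_k,\qquad s_k=-B_k^{-1}J_k^Tf_k,\qquad x_{k+1}=x_k+s_k. \tag{2.1}
$$

The vector $z_k$ in the secant condition is either

$$
z_k=y_k=\nabla F(x_{k+1})-\nabla F(x_k) \tag{2.2}
$$

or

$$
z_k=(J_{k+1}-J_k)^Tf_{k+1}+J_{k+1}^TJ_{k+1}s_k. \tag{2.3}
$$

With $N_k^\#=L_k+J_{k+1}$ and $B_k^\#=(N_k^\#)^TN_k^\#$, the updates (3.9) and (3.14) of [12] read as follows.

(i) The BFGS-type update:

$$
L_{k+1}=L_k+\frac{N_k^\#s_k}{s_k^TB_k^\#s_k}\left(\Big(\frac{s_k^TB_k^\#s_k}{s_k^Tz_k}\Big)^{1/2}z_k-B_k^\#s_k\right)^T. \tag{2.4}
$$

(ii) The DFP-type update:

$$
L_{k+1}=L_k+N_k^\#\left(\Big(\frac{s_k^Tz_k}{z_k^T(B_k^\#)^{-1}z_k}\Big)^{1/2}(B_k^\#)^{-1}z_k-s_k\right)\frac{z_k^T}{s_k^Tz_k}. \tag{2.5}
$$

Rank one updates of a factor go back to Brodlie, Gourlay and Greenstadt [2]; see also Dennis and Schnabel [7].

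The proof in [12] passes from the factor to $B_k$ for (2.5), and to $B_k^{-1}$ for (2.4). In each case it obtains linear convergence by an induction on seven statements, using the bounded deterioration lemma of Broyden, Dennis and Moré [3]. Superlinear convergence is then deduced from the theory of Dennis and Moré [6]. Related results were later given by Dennis, Martínez and Tapia [5] for the structured BFGS method, and by Yabe and Yamaki [14] and Xu, Ma and Kong [13] for factorized families.

For the ordinary BFGS and DFP methods there are two more direct techniques. One uses the function $\operatorname{Trace}B-\log\det B$ of Byrd and Nocedal [4]; see Rodomanov and Nesterov [11], and An [1] for a recent short BFGS argument of this kind. The other uses the Frobenius norm of the scaled error in $B_k$; see Jin and Mokhtari [9]. These analyses need different calculations for the two updates when they treat both. They also obtain linear convergence, or summability of the errors, before turning to the superlinear rate. The proof below needs neither separation.

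Several of our ingredients are borrowed. The scaling by the Hessian at the solution is classical, and so is the use of Pythagoras' theorem for the Frobenius norm (see [3] and [9, Lemma 3.3]). The size of our error matrix turns out to be $\operatorname{Trace}B+\operatorname{Trace}B^{-1}-2n$, and we recall this sum of traces from the work of Ritter [10]. The idea of bounding the sum of the squared error ratios by a potential, and then applying the arithmetic-geometric mean inequality, appears in [11]. To our knowledge, the formula of Lemma 1 and the resulting one-stage proof have not been given before.

## 3. A Projection Property of the Factorized Updates

For an $m\times n$ matrix $N$ of rank $n$, define

$$
B=N^TN,\qquad K=K(N)=NB^{-1},\qquad R=R(N)=N-K. \tag{3.1}
$$

Since $K^TN=I$ and $K^TK=B^{-1}$, we have

$$
N^TR=B-I,\qquad \|R\|_F^2=\|N\|_F^2+\|K\|_F^2-2n=\operatorname{Trace}B+\operatorname{Trace}B^{-1}-2n. \tag{3.2}
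$$

Thus a bound on $R$ gives bounds on $N$, $K$, $B$ and $B^{-1}$.

Add $J_{k+1}$ to both sides of (2.4) and (2.5), and write $N,N_+,s,z$ for $N_k^\#,N_{k+1},s_k,z_k$. With

$$
t=(s^Tz)^{1/2},\qquad \Pi=I-sz^T/t^2,\qquad Q=I-uu^T,
$$

the two updates become

$$
N_+=QN+uz^T/t,\qquad u=Ns/\|Ns\|\qquad\text{(BFGS type)}, \tag{3.3}
$$

$$
N_+=N\Pi+uz^T/t,\qquad u=Kz/\|Kz\|\qquad\text{(DFP type)}. \tag{3.4}
$$

**Lemma 1.** *Let $N$ have rank $n$ and let $s^Tz>0$. For either of (3.3) and (3.4), the matrix $N_+$ has rank $n$ and*

$$
R(N_+)=Q\,(N\Pi-K\Pi^T)+u(z-s)^T/t. \tag{3.5}
$$

**Proof.** Note that $\Pi^2=\Pi$, $\Pi s=0$ and $z^T\Pi=0$.

In (3.3) we have $QNs=0$, so $QN=QN\Pi$. Also $K^Tu$ is a multiple of $s$, so $\Pi K^Tu=0$. In (3.4), $u^TN$ is a multiple of $z^T$, so $u^TN\Pi=0$ and $N\Pi=QN\Pi$. In both cases, therefore,

$$
N_+=QN\Pi+uz^T/t\qquad\text{and}\qquad(\Pi K^Tu)(u^TN\Pi)=0 .
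$$

Put $K_+=QK\Pi^T+us^T/t$. Using $Qu=0$ and $K^TN=I$, we get

$$
K_+^TN_+=\Pi K^T(I-uu^T)N\Pi+sz^T/t^2=\Pi+sz^T/t^2=I .
$$

Hence $N_+$ has rank $n$. The columns of $N_+$ and $K_+$ lie in the $n$-dimensional range of $N$, so $K_+=N_+X$ for some $X$. Then $N_+^TN_+X=I$, that is, $K_+=K(N_+)$. Subtracting $K_+$ from $N_+$ gives (3.5). ∎

When $z=s$, the matrix $\Pi$ is the orthogonal projection $P=I-ss^T/\|s\|^2$, and (3.5) says that $R(N_+)=QRP$. By Pythagoras' theorem, every $m\times n$ matrix $R$ satisfies

$$
\|QRP\|_F^2\le\|RP\|_F^2=\|R\|_F^2-\|Rs\|^2/\|s\|^2. \tag{3.6}
$$

The two updates differ only in the unit vector $u$, which does not appear on the right-hand side. From now on we need not distinguish them.

## 4. Local and q-Superlinear Convergence

Let $x^*$ be a minimum point of $F$, let $D$ be an open convex set containing it, and put $G=\nabla^2F(x^*)$. Our assumptions are those of [12].

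**(A1)** For some positive $\xi_1,\xi_2,p$ and all $x,x'\in D$,

$$
\|\nabla^2F(x)-G\|\le\xi_1\|x-x^*\|^p,\qquad \|J(x)-J(x')\|\le\xi_2\|x-x'\|^p .
$$

**(A2)** $G$ is positive definite.

By *the iteration* we mean (2.1), with $z_k$ given by (2.2) or (2.3) and $L_{k+1}$ given by (2.4) or (2.5). These choices may vary with $k$. If $x_k=x^*$, the iteration stops, and all assertions refer to the steps actually made. We write

$$
e_k=x_k-x^*,\qquad q_k=\|e_{k+1}\|/\|e_k\| .
$$

In the proofs we may take $G=I$. Indeed, the change of variable $x\mapsto G^{1/2}x$, together with $L_k\mapsto L_kG^{-1/2}$, replaces $J_k,s_k,z_k$ by $J_kG^{-1/2},G^{1/2}s_k,G^{-1/2}z_k$. It preserves the form of (2.1)–(2.3), (3.3) and (3.4), and it preserves (A1) with other constants. Each $q_k$ changes by a factor of at most $\kappa=(\|G\|\,\|G^{-1}\|)^{1/2}$.

With $G=I$ and $e=x-x^*$, assumption (A1) and integration along the segment from $x^*$ to $x$ give

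$$
\begin{aligned}
\nabla F(x)&=e+O(\|e\|^{1+p}),\qquad J(x)=J(x^*)+O(\|e\|^p),\\
f(x)&=f(x^*)+J(x^*)e+O(\|e\|^{1+p}).
\end{aligned}\tag{4.1}
$$

The next lemma estimates one step in terms of $R_k=R(N_k)$.

**Lemma 2.** *Assume (A1) and $G=I$. For every $\omega>0$ there are positive constants $\rho,c,C$ with the following property. If $N_k$ has rank $n$, $\|R_k\|_F^2\le\omega$ and $0<\|e_k\|\le\rho$, then the $k$-th step is well defined, $x_{k+1}\in D$, and $N_{k+1}$ has rank $n$. The matrices $B_k$, $B_k^\#$ and their inverses have norms at most $C$, and*

$$
\|R_{k+1}\|_F^2+c\,q_k^2\le\|R_k\|_F^2+C\|e_k\|^p. \tag{4.2}
$$

**Proof.** Put $\sigma=\|e_k\|^p$ and $\theta=\|R_ks_k\|/\|s_k\|$. The constants in $O(\cdot)$ depend only on the problem and on $\omega$, and $\rho\le1$ is taken small in terms of these constants.

By (3.2), the matrices $N_k$, $K(N_k)$, $B_k$ and $B_k^{-1}$ are $O(1)$. By (2.1) and (4.1),

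$$
B_ks_k=-e_k+O(\sigma\|e_k\|).
$$

Hence $s_k=O(\|e_k\|)$ and $e_k=O(\|s_k\|)$. In particular $s_k\ne0$, $e_{k+1}=O(\|e_k\|)$ and $x_{k+1}\in D$. Moreover, by (3.2),

$$
e_{k+1}=s_k+e_k=(I-B_k)s_k+O(\sigma\|s_k\|)=-N_k^TR_ks_k+O(\sigma\|s_k\|).
$$

Thus $q_k=O(\theta+\sigma)$, and for some constant $c>0$,

$$
c\,q_k^2\le\theta^2+\sigma^2. \tag{4.3}
$$

Next apply (4.1) at $x_k$ and $x_{k+1}$. Both $J_k$ and $J_{k+1}$ equal $J(x^*)+O(\sigma)$, and

$$
y_k=s_k+O(\sigma\|s_k\|),\qquad f_{k+1}-f_k=J(x^*)s_k+O(\sigma\|s_k\|).
$$

The vector (2.3) differs from $y_k$ by $J_{k+1}^TJ_{k+1}s_k-J_k^T(f_{k+1}-f_k)$, which is therefore $O(\sigma\|s_k\|)$. So, for either choice of $z_k$,

$$
z_k=s_k+O(\sigma\|s_k\|),\qquad N_k^\#=N_k+O(\sigma). \tag{4.4}
$$

In the notation of Section 3, the first relation gives

$$
s_k^Tz_k=\|s_k\|^2(1+O(\sigma))>0,\qquad \Pi=P+O(\sigma),\qquad (z_k-s_k)/t=O(\sigma).
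$$

The second gives $B_k^\#=B_k+O(\sigma)$. As $B_k^{-1}=O(1)$ and $\sigma$ is small, $B_k^\#$ is invertible and $(B_k^\#)^{-1}=B_k^{-1}+O(\sigma)$. Hence $K(N_k^\#)=K(N_k)+O(\sigma)$.

Lemma 1, applied to $N_k^\#$, now shows that $N_{k+1}$ is well defined, has rank $n$, and satisfies

$$
R_{k+1}=QR_kP+O(\sigma).
$$

Since $R_k=O(1)$, it follows from (3.6) that

$$
\|R_{k+1}\|_F^2\le\|R_k\|_F^2-\theta^2+O(\sigma).
$$

Adding (4.3) and using $\sigma^2\le\sigma$, we obtain (4.2). ∎

The following theorem contains Theorems 2–5 of [12]. There the starting matrix is measured in a weighted Frobenius norm, which affects only the value of $\delta$.

**Theorem 3.** *Assume (A1) and (A2), and let $r\in(0,1)$. There are $\varepsilon,\delta>0$ such that, whenever $\|x_1-x^*\|\le\varepsilon$ and*

$$
\|B_1-G\|\le\delta\qquad\text{or}\qquad\|B_1^{-1}-G^{-1}\|\le\delta,
$$

*the iteration is well defined, the sequences $\{B_k\}$, $\{B_k^{-1}\}$, $\{B_k^\#\}$ and $\{(B_k^\#)^{-1}\}$ are uniformly bounded, and*

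$$
\sum_{k\ge1}q_k^2\le r^2. \tag{4.5}
$$

*In particular, $\|x_{k+1}-x^*\|\le r\|x_k-x^*\|$ for every $k$, and $\{x_k\}$ converges q-superlinearly to $x^*$.*

**Proof.** After replacing $r$ by $r/\kappa$, we may assume $G=I$. Take $\rho,c,C$ from Lemma 2 with $\omega=1$, and define

$$
\gamma=\frac{C}{1-r^p},\qquad V_k=\|R_k\|_F^2+\gamma\|e_k\|^p .
$$

By (3.2), $\|R_1\|_F\to0$ as $B_1\to I$ or $B_1^{-1}\to I$. So we can choose $\varepsilon\le\rho$ and $\delta$ such that $N_1$ has rank $n$ and $V_1\le\min(1,cr^2)$.

Suppose that $N_k$ has rank $n$, $\|e_k\|\le\rho$ and $V_k\le V_1$, as is true for $k=1$. Then Lemma 2 applies. Since $C\le\gamma$, (4.2) gives $cq_k^2\le V_k\le cr^2$. Hence $\|e_{k+1}\|\le r\|e_k\|\le\rho$, and

$$
C\|e_k\|^p+\gamma\|e_{k+1}\|^p\le(C+\gamma r^p)\|e_k\|^p=\gamma\|e_k\|^p .
$$

Adding $\gamma\|e_{k+1}\|^p$ to both sides of (4.2), we obtain

$$
V_{k+1}+c\,q_k^2\le V_k. \tag{4.6}
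$$

Thus the three hypotheses hold for $k+1$, and by induction Lemma 2 applies at every step. This proves that the iteration is well defined and that the four sequences are bounded. Summing (4.6) gives $c\sum q_k^2\le V_1\le cr^2$, which is (4.5). Finally, (4.5) implies $q_k\le r$ and $q_k\to0$. ∎

This finishes the proof of the result of [12]. By the arithmetic-geometric mean inequality, (4.5) also gives the explicit rate

$$
\|x_{k+1}-x^*\|\le\big(r/\sqrt k\,\big)^k\,\|x_1-x^*\| ,
$$

which has the form found in [9] and [11] for the ordinary methods.

Lemma 2 does not require $\omega$ to be small. We can therefore drop the closeness of $B_1$ to $G$, if we no longer ask the error to decrease at every step. Related results for unfactorized updates are given by Griewank and Toint [8] and by An [1].

**Theorem 4.** *Assume (A1) and (A2), and let $\mu\ge1$. There is $\varepsilon>0$ such that, whenever $\|x_1-x^*\|\le\varepsilon$, $\|B_1\|\le\mu$ and $\|B_1^{-1}\|\le\mu$, the iteration is well defined and $\{x_k\}$ converges q-superlinearly to $x^*$.*

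**Proof.** After enlarging $\mu$, we may assume $G=I$. By (3.2), $\|R_1\|_F^2\le2n\mu$. Take $\rho,c,C$ from Lemma 2 with $\omega=2n\mu+1$, and put

$$
a_1=1,\qquad a_{k+1}=\big(\omega/(ck)\big)^{k/2}\quad(k\ge1).
$$

Since $\sum a_k^p<\infty$, we can choose $\varepsilon$ such that $\varepsilon a_k\le\rho$ for all $k$ and $C\varepsilon^p\sum a_k^p\le1$.

Suppose that, for all $j\le k$, the matrix $N_j$ has rank $n$, $\|R_j\|_F^2\le\omega$ and $\|e_j\|\le\varepsilon a_j$. This is true for $k=1$. By Lemma 2, $N_{k+1}$ has rank $n$, and summing (4.2) gives

$$
\|R_{k+1}\|_F^2+c\sum_{j=1}^kq_j^2\le2n\mu+1=\omega .
$$

The arithmetic-geometric mean inequality then gives $\|e_{k+1}\|=q_1\cdots q_k\|e_1\|\le\varepsilon a_{k+1}$, which completes the induction. Hence $e_k\to0$ and $\sum q_k^2\le\omega/c$, so $q_k\to0$. ∎

## 5. Concluding Remarks

We have proved the local convergence theorem of [12] from the identity (3.5) and the one-step estimate (4.2). The same argument serves both updates and both secant conditions. The linear rate, the superlinear rate and the matrix bounds all follow from the inequality (4.6). No bounded deterioration lemma, determinant formula or Dennis-Moré characterization is used.

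If $J(x^*)$ has rank $n$, Theorem 4 applies to the choice $L_1=0$ made in the experiments of [12], because $J_1^TJ_1$ and its inverse are then bounded near $x^*$. Theorem 3 need not cover this choice when the last sum in (1.2) is large at $x^*$. Like the convergence theorems of [12], our results are local and concern unit steps and unsized updates.
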